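# HÖLDER EXPONENT OF THE OPTIMAL SET MAPPING IN SMOOTH CONVEX SEMI-INFINITE OPTIMIZATION VIA MINIMAL SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex semi-infinite programs in $\mathbb R^n$ with smooth data, indexed by a compact manifold. The objective is tilted and the right-hand side is perturbed in the class $C^s$, $s>1$. For $s<2$ the program is assumed to be linear. Let $q=\min\{s,2\}$ and $0<\gamma\le1$. Under a general position assumption, we characterize when the optimal solution is unique and Hölder continuous with exponent $(q-1)/(q-\gamma)$ in the right-hand side and $q-1$ in the tilt. The criterion consists of the Slater condition, a second-order condition, and an interpolation inequality with exponent $\gamma$ for subproblems with at most $n$ constraints. Neither the Nürnberger condition nor the reduction ansatz is assumed. For one-dimensional index sets satisfying a Hermite interpolation condition we compute the best exponent. In particular, best one-sided $L^1$ approximation by polynomials of degree less than $n$ is Lipschitz on $C^s$, $s>1$, exactly when $s\ge\lfloor n/2\rfloor$.

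**Key words:** *Hölder stability, semi-infinite programming, Nürnberger condition, one-sided approximation*

**Mathematics Subject Classification:** *90C34, 90C31, 49J53, 41A29*

## 1 Introduction

The purpose of this paper is to read the *Hölder exponent* of the optimal set mapping of a semi-infinite program from its subproblems with at most $n$ constraints. The starting point is a theorem of Cánovas, Hantoute, López and Parra [7]: for a convex program with finitely many constraints, the Lipschitz modulus of this mapping is the largest modulus of certain subproblems with $n$ constraints. Their hypothesis is the *extended Nürnberger condition* (ENC), which requires a Slater point and at least $n$ indices in every Karush-Kuhn-Tucker (KKT) representation. See [6] for linear programs, and [5] for quadratic programs without ENC.

For linear semi-infinite programs with merely continuous perturbations, ENC is equivalent to Lipschitz stability [8]. However, a semi-infinite program often has fewer than $n$ active indices. Its stability then depends on the smoothness of the perturbations, and this dependence is what we determine.

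We deal with the problem

$$P(c,b):\qquad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad g(x,t)\le b(t),\ \ t\in T,\tag{1.1}$$

where $x,c\in\mathbb R^n$, $T$ is a compact $C^\infty$ manifold with corners, and $b\in C^s(T)$ for a fixed real $s>1$. Its optimal set is $\mathcal F^*(c,b)$. We fix a nominal point $((\bar c,\bar b),\bar x)\in\operatorname{gph}\mathcal F^*$ and put

$$q:=\min\{s,2\},\qquad p:=q/(q-1).$$

**Standing assumptions.** The functions $f,g,\bar b$ are $C^\infty$, and $f$ and $g(\cdot,t)$ are convex. If $s<2$, then $f$ and $g(\cdot,t)$ are affine.

For $0<\theta\le1$, we say that $\mathcal F^*$ is *$\theta$-stable* if it is single-valued on a neighborhood of $(\bar c,\bar b)$ in $\mathbb R^n\times C^s(T)$ and satisfies there, for some $L$,

$$\|\mathcal F^*(c,b)-\mathcal F^*(c',b')\|\le L\big(\|c-c'\|^{q-1}+\|b-b'\|_s^{\theta}\big).\tag{1.2}$$

Earlier work on smooth perturbations covers the two ends of this scale. Lipschitz continuity is classical under the reduction ansatz, linear independence and a strong second-order condition [4, 9, 11]. Without the reduction ansatz, Rückmann [15] characterized strong stability in Kojima's sense, and uniform quadratic growth gives the exponent $1/2$ [4, Ch. 5]. Estimates with one parameter fixed at its nominal value appear in [13, 16]. For finite-dimensional parameters, [2] describes the gap between second-order sufficiency and Lipschitz stability through graphical derivatives of the solution mapping. We know of no earlier characterization of the intermediate exponents in (1.2).

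Section 2 collects definitions and preliminary estimates. Section 3 leads to Theorem 3.3, the main result, which characterizes $\theta$-stability for every $\theta\in(1/p,1]$. Its necessity part uses a general position assumption. Section 4 computes sharp exponents from the nominal data, and §5 contains the conclusions. We determine exponents and not constants, so the question in [7] about the exact semi-infinite modulus in the supremum norm is not treated.

## 2 Preliminaries

Finite-dimensional spaces carry the Euclidean norm, with closed unit ball $\mathbb B$. The letter $C$ denotes constants that may change from line to line.

Each $t\in T$ is the origin of a chart with coordinates $(y,z)\in\mathbb R^k\times\mathbb R^l_+$. Derivatives and displacements in $y$ are called *tangential* at $t$, and $t$ is *interior* if $l=0$. We fix a Riemannian distance on $T$. For noninteger $s$, $C^s(T)$ is the usual Hölder space. Its norm $\|\cdot\|_s$ is chosen to dominate the supremum norm. We shall use that

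$$\Psi\mapsto\|\Psi(\cdot)\|^q\ \text{ maps bounded subsets of }C^s(T)^N\text{ to bounded subsets of }C^s(T).\tag{2.1}$$

For $q=2$ this is the product rule. For $q=s<2$ it holds because $\|\cdot\|^s$ has an $(s-1)$-Hölder gradient.

All measures on $T$ have finite support. We write

$$\mu(h):=\sum_t\mu_th(t),\qquad|\mu|:=\sum_t|\mu_t|,\qquad\|\mu\|_{-s}:=\sup_{\|h\|_s\le1}\mu(h)\le|\mu|.$$

Put $a_x(t):=\nabla_xg(x,t)$ and $\bar a:=a_{\bar x}$. The *slack* of a feasible point $x$ is $\sigma:=b-g(x,\cdot)\ge0$, and its zeros are the *active* indices. The nominal slack is $\bar\sigma$. A *multiplier* is a measure $\lambda\ge0$, supported on at most $n$ active indices, with

$$\nabla f(x)+c+\lambda(a_x)=0.$$

A *KKT set* is a set of at most $n$ active indices containing the support of a multiplier. The *Slater constraint qualification* (SCQ) requires $g(x^0,\cdot)<\bar b$ on $T$ for some $x^0$.

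**Lemma 2.1.** (see, e.g., [4, 8]) *A feasible point with a multiplier is optimal. Under SCQ, every point of $\operatorname{gph}\mathcal F^*$ near the nominal one has multipliers, and their masses are uniformly bounded. If moreover $\mathcal F^*(\bar c,\bar b)=\{\bar x\}$, then the sets $\mathcal F^*(c,b)$ are nonempty and shrink to $\bar x$ as $(c,b)\to(\bar c,\bar b)$.*

Thus, under SCQ, along any sequence in $\operatorname{gph}\mathcal F^*$ tending to the nominal point, a subsequence of the multipliers converges to a nominal multiplier $\bar\lambda$. Every point of $\operatorname{supp}\bar\lambda$ is then a limit of atoms whose weights stay away from zero.

Write $\mathcal L_\lambda(x):=f(x)+\lambda(g(x,\cdot))$. The following is the form that the usual strong second-order condition takes for convex data (compare [15]).

**Definition 2.2.** The *second-order condition* (SOC) holds if there is no nominal multiplier $\lambda$ and vector $u\ne0$ such that $\nabla^2\mathcal L_\lambda(\bar x)u=0$ and $\langle\bar a(\cdot),u\rangle$ vanishes on $\operatorname{supp}\lambda$ together with its first tangential derivatives.

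Next we specify the subproblems.

**Definition 2.3.** $\mathcal T_\varepsilon$ is the set of pairs $(x,D)$, with $\|x-\bar x\|<\varepsilon$, $D\subset T$ and $|D|\le n$, for which there exist

- a function $\sigma\ge0$ vanishing on $D$, with $\|\sigma-\bar\sigma\|_s<\varepsilon$;
- a measure $\lambda\ge0$ on $D$, with $\|\nabla f(x)+\bar c+\lambda(a_x)\|<\varepsilon$.

In this situation $D$ is a KKT set at $x$ for the nearby parameter

$$c=-\nabla f(x)-\lambda(a_x),\qquad b=\sigma+g(x,\cdot).\tag{2.2}$$

**Definition 2.4.** For $0\le\gamma\le1$, the *interpolation inequality* $I(\gamma)$ holds if there are $\varepsilon,M>0$ such that

$$\|\mu\|_{-s}\le M\,\|\mu(a_x)\|^{\gamma}\,|\mu|^{1-\gamma}\quad\text{for all }(x,D)\in\mathcal T_\varepsilon\text{ and all signed measures }\mu\text{ on }D.\tag{2.3}$$

Condition $I(0)$ always holds. By duality, $I(1)$ says that the systems $\langle a_x(t),u\rangle=h(t)$, $t\in D$, have solutions with $\|u\|\le M\|h\|_s$. It is thus a uniform bound on the analogues of the numbers $\|A_D^{-1}\|$ in [7, Cor. 3.7].

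Call $(x,D)$ *independent* if the vectors $a_x(t)$, $t\in D$, are linearly independent. The general position assumption is the following.

**(G)** For some $\varepsilon>0$, every $(x,D)\in\mathcal T_\varepsilon$ can be made independent by arbitrarily small changes of $x$ and tangential displacements of the points of $D$.

For instance, (G) holds if $T$ is a connected analytic manifold without boundary, $g$ is analytic, and $\bar a(T)$ spans $\mathbb R^n$. In that case the values of $a_x$ on any nonempty open set span $\mathbb R^n$, so the points can be chosen one after another.

To compare two points $((c,b),x)$ and $((c',b'),x')$ of $\operatorname{gph}\mathcal F^*$, with slacks $\sigma,\sigma'$ and multipliers $\lambda,\lambda'$, we put

$$\tau:=\|x'-x\|,\qquad\nu:=\lambda'-\lambda,\qquad E:=\lambda(\sigma')+\lambda'(\sigma),$$
$$W:=-\nu(b'-b)-\langle c'-c,x'-x\rangle.$$

**Lemma 2.5.** *Assume SCQ. For two such points near the nominal one, $0\le E\le W$ and*

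$$\|\nu(a_x)\|\le\|c'-c\|+C\tau^{p-1},\qquad\big|\sigma-\sigma'-\langle a_x,x'-x\rangle+b'-b\big|\le C\tau^p\ \text{ on }T.\tag{2.4}$$

*If SOC also holds, there is $\kappa>0$ such that, near the nominal point,*

$$\|b'-b\|_s\le\kappa\tau\ \Longrightarrow\ W\ge\kappa\tau^p.\tag{2.5}$$

*In particular, SCQ and SOC imply $\mathcal F^*(\bar c,\bar b)=\{\bar x\}$.*

*Proof.* By convexity and the KKT equations, the numbers

$$B:=\mathcal L_\lambda(x')-\mathcal L_\lambda(x)+\langle c,x'-x\rangle,\qquad B':=\mathcal L_{\lambda'}(x)-\mathcal L_{\lambda'}(x')+\langle c',x-x'\rangle$$

are nonnegative. Since $E=\nu(\sigma-\sigma')$, addition gives $W=E+B+B'$. For $s\ge2$ we have $p=2$, and (2.4) follows from the KKT equations and Taylor's formula. For affine data it holds with $C=0$.

Suppose (2.5) fails for every $\kappa$ and every neighborhood. Then there is a sequence of pairs tending to the nominal point with $\tau>0$, $\|b'-b\|_s=o(\tau)$ and $W=o(\tau^p)$. We may assume $(x'-x)/\tau\to u$ and $\lambda\to\bar\lambda$. From $B=o(\tau^2)$ and convexity we get $\nabla^2\mathcal L_{\bar\lambda}(\bar x)u=0$. Also, $(\sigma-\sigma')/\tau\to\langle\bar a,u\rangle$ in $C^1(T)$.

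Let $\bar t\in\operatorname{supp}\bar\lambda$, and take atoms $t\to\bar t$ of $\lambda$ with weights bounded below. Then $\sigma(t)=0$ and $\sigma'(t)=o(\tau^p)$. Let $v$ be a tangential direction in the chart at $\bar t$. We have $\partial_v\sigma(t)=0$ and, for small $\ell$ of either sign,

$$0\le\sigma'(t+\ell v)\le\sigma'(t)+\ell\,\partial_v\sigma'(t)+C|\ell|^q.$$

Hence $|\partial_v\sigma'(t)|\le C\sigma'(t)^{1/p}=o(\tau)$. So $\langle\bar a,u\rangle$ and its tangential derivatives vanish at $\bar t$, contrary to SOC.

Finally, for equal parameters $W=0$. Thus $\bar x$ is isolated in the convex set $\mathcal F^*(\bar c,\bar b)$. □

## 3 Hölder Exponent via Minimal Subproblems

In this section $\theta$ and $\gamma$ are related by

$$\theta=\frac{q-1}{q-\gamma},\qquad\text{equivalently}\qquad\frac1\theta=\gamma+p(1-\gamma).\tag{3.1}$$

The upper estimate in [7] uses that sufficiently close problems share a KKT set. That is no longer true here, since active indices move, split and merge. The first lemma provides a substitute: a KKT set of a third problem which controls all of $T$.

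We use John's theorem [10] (see also [1, Lecture 3]) in the following form. *If $X\subset\mathbb R^N$ is compact, symmetric and spanning, and $\mathcal E$ is the centered ellipsoid of least volume containing $X$, then $\mathcal E\subset\sqrt N\operatorname{co}(X\cap\operatorname{bd}\mathcal E)$.* Maxima over the empty set are taken to be zero.

**Lemma 3.1.** *Let $\{t_1,\dots,t_l\}$ be a nominal KKT set with $\bar a(t_1),\dots,\bar a(t_l)$ linearly independent, and let $\varepsilon,C_1>0$. There exist $\omega_0,C_2>0$ with the following property.*

*Let $\|x-\bar x\|\le\omega_0$, $0<\omega\le\omega_0$, $\hat\sigma\ge0$ and $\|\hat\sigma-\bar\sigma\|_s\le\omega_0$. Let $\Psi=(a_x,h_0):T\to\mathbb R^{n+1}$ with $\|h_0\|_s\le1$, and let $\xi_0\in\mathbb R^{n+1}$ with $1\le\|\xi_0\|\le2$. Put*

$$R:=\hat\sigma^{1/q}+\omega+|\langle\Psi,\xi_0\rangle|,$$

*and assume that each $t_i$ lies within distance $\omega_0$ of a point where $R\le C_1\omega$. Then there is $D$ with $(x,D)\in\mathcal T_\varepsilon$ and*

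$$|\langle\Psi(t),\xi\rangle|\le C_2R(t)\Big(\|\xi\|+\omega^{-1}\max_D|\langle\Psi,\xi\rangle|\Big)\quad\text{for all }t\in T,\ \xi\in\mathbb R^{n+1}.\tag{3.2}$$

*Proof.* Choose smooth functions $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ near $t_i$. Take the supports so small that, for $x$ near $\bar x$ and any $t_i'\in\operatorname{supp}\chi_i$, two things hold. First, the vectors $a_x(t_i')$ are uniformly linearly independent. Second, a nominal multiplier on $\{t_i\}$, moved to $\{t_i'\}$, satisfies the last requirement of Definition 2.3.

For $\eta\in(0,1]$, to be fixed below, put

$$\Phi:=(\Psi,\chi_1,\dots,\chi_l):T\to\mathbb R^N,\qquad r:=\big(\hat\sigma+\omega^q+|\eta\langle\Psi,\xi_0\rangle|^q\big)^{1/q}.$$

Then $\omega\le r\le R$. Apply John's theorem to $X:=\pm(\Phi/r)(T)\cup\eta^{-1}\mathbb B$, and write $\mathcal E=\{v:\|Sv\|\le1\}$. We get $\|S\|\le\eta$ and

$$\sigma:=r^q-\|S\Phi\|^q\ge0.$$

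Let $Z$ be the zero set of $\sigma$. The contact points of $X$ and $\mathcal E$ belong to $\pm(\Phi/r)(Z)\cup\eta^{-1}\mathbb B$, so

$$\max_T\frac{|\langle\Phi,\xi\rangle|}{r}\le\sqrt N\max\Big\{\frac{\|\xi\|}{\eta},\ \max_Z\frac{|\langle\Phi,\xi\rangle|}{r}\Big\},\qquad\xi\in\mathbb R^N.\tag{3.3}$$

By (2.1) and homogeneity, $\|\sigma-\bar\sigma\|_s\le C(\omega_0+\eta^q)$. Fix $\eta$ so that this is less than $\varepsilon$ for all small $\omega_0$. From now on, constants may depend on $\eta$.

Apply (3.3) to the coordinate $\chi_i$. The left side is at least $1/(C_1\omega)$, which exceeds $\sqrt N/\eta$ when $\omega_0$ is small. Hence there are points

$$t_i'\in Z\cap\operatorname{supp}\chi_i\quad\text{with}\quad r(t_i')\le\sqrt NC_1\omega.$$

Let $w(t)$ be the orthogonal projection of $\Psi(t)/r(t)$ onto the $n$-dimensional space $\xi_0^\perp$. The definition of $r$ gives

$$\|w-\Psi/r\|\le1/\eta,\qquad\|w\|\le C/\omega.\tag{3.4}$$

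For small $\omega_0$, the vectors $\omega w(t_i')$ are uniformly linearly independent. Indeed, up to $O(\omega)$, their first $n$ coordinates are the vectors $a_x(t_i')$ multiplied by numbers bounded away from zero.

We now choose a basis of maximal determinant, as in Auerbach's lemma. Complete $w(t_1'),\dots,w(t_l')$ to a basis of $\xi_0^\perp$ by $n-l$ vectors from the compact set $w(Z)\cup(\mathbb B\cap\xi_0^\perp)$, maximizing the absolute value of the determinant. Let $D$ consist of the $t_i'$ and the points of $Z$ used in this completion. Then $|D|\le n$ and $(x,D)\in\mathcal T_\varepsilon$.

Expand $w(t)$, $t\in Z$, in this basis. By Cramer's rule, the last $n-l$ coordinates are at most $1$ in absolute value. The remaining part of the expansion therefore has norm at most $C/\omega$, so the first $l$ coordinates are bounded as well. With (3.4), this gives

$$\max_Z\frac{|\langle\Psi,\xi\rangle|}{r}\le C\Big(\|\xi\|+\max_D\frac{|\langle\Psi,\xi\rangle|}{r}\Big).$$

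Now (3.2) follows from (3.3) and $\omega\le r\le R$. □

The second lemma goes in the opposite direction. It shows that an ill-conditioned subproblem forces a large displacement of the solution of the whole problem.

**Lemma 3.2.** *Assume SCQ. Let $0<\gamma\le1$, $L>0$, and let $V$ be a neighborhood of $\bar b$. For every sufficiently small $\varepsilon_0>0$ and every $\zeta\in(0,1]$ there is $M_0$ with the following property.*

*Let $(x,D)\in\mathcal T_{\varepsilon_0}$, where the measure $\lambda$ in Definition 2.3 has weight at least $\zeta$ at each point of $D$. With $c$ as in (2.2), assume that $\mathcal F^*(c,\cdot)$ is single-valued and $\theta$-Hölder on $V$ with constant $L$. Suppose that $h\in C^s(T)$, $u\in\mathbb R^n$, a measure $\mu$ on $D$, and numbers $\Lambda\ge1$, $\alpha>0$ satisfy*

$$\|h\|_s\le1,\qquad\langle a_x,u\rangle=h\ \text{ on }D,\qquad\|u\|\le\Lambda,$$
$$|\mu|=1,\qquad\|\mu(a_x)\|\le\alpha,\qquad|\mu(h)|\ge\zeta\Lambda\alpha.$$

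*Then $\Lambda\alpha^{1-\gamma}\le M_0$.*

*Proof.* The function $\psi:=(h-\langle a_x,u\rangle)/\Lambda$ vanishes on $D$ and is bounded in $C^s(T)$. Add $\varepsilon_0|\psi|^q$ to the slack in Definition 2.3, call the result $\sigma$, and define $b$ by (2.2). Then $x$ solves $P(c,b)$. If $\varepsilon_0$ is small, (2.1) gives $b+\delta h\in V$ for $0\le\delta\le\varepsilon_0$.

Let $x'$ solve $P(c,b+\delta h)$, and use the notation of Lemma 2.5. We have $\tau\le L\delta^\theta$ and

$$E\ge\zeta\max_D\sigma'+\varepsilon_0\lambda'(|\psi|^q).\tag{3.5}$$

By Hölder's inequality, $|\nu(\psi)|=|\lambda'(\psi)|\le CE^{1/q}$. Hence, by (2.4),

$$E\le W=-\delta\Lambda\,\nu(\psi)-\delta\langle\nu(a_x),u\rangle\le C\delta\Lambda\,(E^{1/q}+\tau^{p-1}).$$

Young's inequality yields $E\le C((\delta\Lambda)^p+\tau^p)$.

On $D$ we have $\delta h=\sigma'+\langle a_x,x'-x\rangle+O(\tau^p)$. Applying $\mu$ and using (3.5), we obtain

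$$\zeta\delta\Lambda\alpha\le C\big((\delta\Lambda)^p+\delta^\theta\alpha+\delta^{\theta p}\big).\tag{3.6}$$

Fix $\rho\in(0,1]$ with $C\rho^{p-1}\le\zeta/2$. Put $A:=\Lambda\alpha^{1-\gamma}$ and

$$\delta:=\rho\alpha^{q-1}/\Lambda=\rho\alpha^{q-\gamma}/A.$$

The hypotheses give $\alpha\le1/\zeta$, so $\delta\le\varepsilon_0$ unless $A$ is already bounded. By (3.1), $\delta^\theta\le A^{-\theta}\alpha^{q-1}$. Since $(q-1)p=q$, division of (3.6) by $\alpha^q$ gives

$$\zeta\rho/2\le C(A^{-\theta}+A^{-\theta p}).$$

This bounds $A$. □

We can now prove the main result.

**Theorem 3.3.** *Under the standing assumptions, let $0\le\gamma\le1$ and $\theta=(q-1)/(q-\gamma)$.*

(a) *If SCQ, SOC and $I(\gamma)$ hold, then $\mathcal F^*$ is $\theta$-stable.*

(b) *If $\gamma>0$, (G) holds, and $\mathcal F^*$ is $\theta$-stable, then SCQ, SOC and $I(\gamma)$ hold.*

*Proof.* (a) By Lemmas 2.1 and 2.5, nearby optimal sets are nonempty and shrink to $\bar x$. It suffices to prove (1.2) for arbitrary elements of these sets, since this also gives uniqueness.

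Suppose the estimate fails. Then there is a sequence of pairs of points of $\operatorname{gph}\mathcal F^*$ tending to the nominal point, together with numbers $K>0$, such that

$$\|c'-c\|^{q-1}+\|h\|_s^\theta\le K,\qquad K/\tau\to0,\qquad\text{where }h:=b'-b.$$

We omit the sequence index. Eventually $\|h\|_s\le K^{1/\theta}\le K$ and $\|c'-c\|\le K^{p-1}$. Put $\omega:=W/\tau$. By (2.5) and the definition of $W$,

$$\kappa\tau^{p-1}\le\omega\to0.\tag{3.7}$$

Define $R$ as in Lemma 3.1, with

$$\hat\sigma:=\frac{\sigma+\sigma'}2,\qquad\Psi:=\Big(a_x,\frac hK\Big),\qquad\xi_0:=\Big(\frac{x'-x}\tau,-\frac K\tau\Big).$$

By (2.4) and $|\sigma-\sigma'|\le2\hat\sigma$, we have $|\langle\Psi,\xi_0\rangle|\le2\hat\sigma/\tau+C\tau^{p-1}$. Moreover, $(\lambda+\lambda')(2\hat\sigma)=E\le W$ and $W^{1/q}=W/W^{1/p}\le C\omega$. Hölder's inequality therefore gives

$$(\lambda+\lambda')(R)\le C\omega.\tag{3.8}$$

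Pass to a subsequence with $\lambda\to\bar\lambda$. By Carathéodory's theorem, $\operatorname{supp}\bar\lambda$ contains a nominal KKT set $\{t_1,\dots,t_l\}$ with independent gradients. Each $t_i$ is a limit of atoms of $\lambda$ with weights bounded below, and (3.8) gives $R\le C_1\omega$ at those atoms. So Lemma 3.1 applies, with the $\varepsilon$ of $I(\gamma)$. It provides pairs $(x,D)\in\mathcal T_\varepsilon$ satisfying (3.2).

For any measure $\mu$ on $D$, (2.3) and (3.1) give

$$|\mu(h)|\le M\big(K\|\mu(a_x)\|\big)^\gamma\big(K^p|\mu|\big)^{1-\gamma}\le MK\|\mu(a_x)\|+MK^p|\mu|.$$

The last expression is the support function of the compact convex set

$$\{(\langle a_x(t),y\rangle+e_t)_{t\in D}:\ \|y\|\le MK,\ |e_t|\le MK^p\}.$$

This set therefore contains $h|_D$. In other words, there is $y$ with $\|y\|\le MK$ such that $\psi:=h-\langle a_x,y\rangle$ satisfies $|\psi|\le MK^p$ on $D$.

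Apply (3.2) with $\xi=(-y/K,1)$. Since $K^{p-1}=o(\omega)$ by (3.7), we obtain

$$|\psi|\le CKR\quad\text{on all of }T.$$

Together with (3.8), (2.4) and (3.7), this yields

$$\tau\omega=W=-\nu(\psi)-\langle\nu(a_x),y\rangle-\langle c'-c,x'-x\rangle\le CK\omega+K^{p-1}\tau=o(\tau\omega).$$

This contradiction proves (a).

(b) The problem with right-hand side $\bar b-\varepsilon$ is feasible for small $\varepsilon>0$, so SCQ holds.

Suppose that $\lambda$ and $u$ violate SOC, and put $\varphi:=\langle\bar a,u\rangle$. Take a smooth function $\pi\ge0$ that equals $\|y\|^2+\sum_iz_i$ near each point of $\operatorname{supp}\lambda$, in its chart, and is positive elsewhere. Then $|\varphi|\le C\pi$.

Fix a small $\varepsilon>0$. For small $\ell\ge0$, the function $\bar\sigma+\varepsilon\pi-\ell\varphi$ is nonnegative and vanishes on $\operatorname{supp}\lambda$. With this slack and the multiplier $\lambda$, formula (2.2) gives a parameter $(c_\ell,b_\ell)$ for which $\bar x+\ell u$ is optimal. This parameter differs from $(c_0,b_0)$ by $O(\ell^2)$, and equals it for affine data. Both cases contradict (1.2), because $\theta>1/2$ when $s\ge2$. So SOC holds.

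Next we prove (2.3) for independent pairs. For such a pair, let $M(x,D)<\infty$ be the best constant in (2.3). Take $\varepsilon_0$ so small that Lemma 3.2 applies and (1.2) is available for $\|c-\bar c\|<\varepsilon_0$. Put $\varepsilon_k:=\varepsilon_0(2n-k)/(4n)$. We show by induction on $k=0,\dots,n$ that $M(x,D)$ is bounded on the independent pairs in $\mathcal T_{\varepsilon_k}$ with $|D|=k$. The case $k=0$ is trivial.

The measures $\lambda$ in Definition 2.3 have bounded mass. Hence there is $d>0$ such that moving one atom by a distance less than $d$ changes $\lambda(a_x)$ by less than $\varepsilon_0/(4n)$. Choose $\zeta\in(0,1)$ so small that:

- $n\zeta^\gamma\le1/2$;
- adding $\zeta$ to $n$ weights changes $\lambda(a_x)$ by less than $\varepsilon_0/2$;
- whenever $\|\mu'\|_{-s}\le\zeta^\gamma$ and $|\mu'_t|\ge1/n$, the measure $\mu'$ has another atom at distance less than $d$ from $t$.

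The last requirement is met by testing $\mu'$ with a bump function of radius $d$ centered at $t$.

Let $M:=M(x,D)$ be attained at $\mu$, with $|\mu|=1$, and put $\alpha:=\|\mu(a_x)\|$. Thus $M\alpha^\gamma=\|\mu\|_{-s}\le1$. There are two cases.

*Case 1: $\|\mu'(a_x)\|\ge\zeta\alpha|\mu'|$ for all $\mu'$ on $D$.* Choose $h$ with $\|h\|_s\le1$ and $\mu(h)\ge M\alpha^\gamma/2$, and put $\Lambda:=M(\zeta\alpha)^{\gamma-1}$. Then $|\mu'(h)|\le\Lambda\|\mu'(a_x)\|$ for all $\mu'$ on $D$. Hence $h=\langle a_x,u\rangle$ on $D$ for some $u$ with $\|u\|\le\Lambda$. Also, $\mu(h)\ge\zeta\Lambda\alpha/2$.

If $\Lambda<1$, then $M$ is bounded because $\alpha$ is. Otherwise, add $\zeta$ to the weight of $\lambda$ at every point of $D$ and apply Lemma 3.2 with $\zeta/2$. It gives $M\le\Lambda\alpha^{1-\gamma}\le M_0$.

*Case 2: some $\mu'$ on $D$ has $|\mu'|=1$ and $\|\mu'(a_x)\|<\zeta\alpha$.* Then $\|\mu'\|_{-s}\le\zeta^\gamma M\alpha^\gamma\le\zeta^\gamma$. Take $t$ with $|\mu'_t|\ge1/n$. Moving the weight $\lambda_t$ to a neighboring point of $D$ shows that $(x,D\setminus\{t\})\in\mathcal T_{\varepsilon_{k-1}}$. The measure $\mu'':=\mu-(\mu_t/\mu'_t)\mu'$ is supported on $D\setminus\{t\}$ and satisfies

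$$|\mu''|\le n+1,\qquad\|\mu''(a_x)\|\le(n+1)\alpha,\qquad\|\mu''\|_{-s}\ge M\alpha^\gamma/2.$$

Therefore $M\le2(n+1)M(x,D\setminus\{t\})$, and the induction is complete.

Finally, let $(x,D)\in\mathcal T_\varepsilon$ be arbitrary, with $\varepsilon$ small. By (G), it is a limit of independent pairs $(x',D')$. Since the displacements are tangential, $D'$ is mapped onto $D$ by diffeomorphisms of $T$ that tend to the identity in $C^\infty$. Compose the slack with them. As $\bar\sigma$ is smooth, we get $(x',D')\in\mathcal T_{C\varepsilon}\subset\mathcal T_{\varepsilon_n}$ eventually. Inequality (2.3) passes to the limit, which proves $I(\gamma)$. □

## 4 Sharp Exponents from the Nominal Data

An active index is called *flat* if all derivatives of $\bar\sigma$ of order at most $s$ vanish there. We define the *Nürnberger defect* by

$$m:=\max\{n-|D|:\ D\text{ is a nominal KKT set containing a flat index}\},$$

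with $m:=0$ if there is no such set. For $s<2$, every interior active index is flat. Under ENC, $m=0$. Put

$$\theta(s,m):=\begin{cases}1,&s\ge m,\\[2pt] \dfrac{m}{2m-s},&2\le s<m,\\[8pt] \dfrac{m(s-1)}{(m-1)s},&s<\min\{2,m\}.\end{cases}\tag{4.1}$$

For $m\ge1$, this is (3.1) with $\gamma=\min\{1,s/m\}$.

**Theorem 4.1.** *Let every component of $T$ be an interval or a circle, and assume SCQ and SOC. Assume also the following Hermite condition: for every nominal KKT set $D$ and positive integers $(r_t)_{t\in D}$ with sum $n$, the vectors $\bar a^{(j)}(t)$, $t\in D$, $0\le j<r_t$, are linearly independent. Then, for $0<\theta\le1$,*

$$\mathcal F^*\text{ is }\theta\text{-stable}\iff\theta\le\theta(s,m).$$

*Proof.* Let $k:=\max\{m,\lfloor s\rfloor\}$. We claim that, for small $\varepsilon$,

$$\|\mu\|_{-k}\le C\|\mu(a_x)\|\quad\text{for all }(x,D)\in\mathcal T_\varepsilon\text{ and all }\mu\text{ on }D.\tag{4.2}$$

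Otherwise, take $(x_i,D_i)\in\mathcal T_{1/i}$ for which the best constants tend to infinity. Along a subsequence, the points of $D_i$ converge, with multiplicities $r_t$, to the points $t$ of a nominal KKT set $D$. If $t$ is flat, then $r_t\le n-|D|+1\le m+1$. If $t$ is not flat, Rolle's theorem applied to the slacks gives $r_t\le\lfloor s\rfloor$.

In each cluster take the successive divided differences of orders $0,\dots,r_t-1$. Together they form a basis of the measures on $D_i$. They are bounded in $\|\cdot\|_{-k}$, since their orders are at most $k$. Their values at $a_{x_i}$ tend to the vectors $\bar a^{(j)}(t)/j!$, which are independent by the Hermite condition. So the constants are bounded, and (4.2) follows.

In particular, all these pairs are independent, and (G) holds. If $m\le s$, then $k\le s$ and (4.2) gives $I(1)$.

Now let $m>s$. Standard smoothing provides, for $\|h\|_s\le1$ and $0<\ell\le1$, a function $h_\ell$ with $\sup|h-h_\ell|\le C\ell^s$ and $\|h_\ell\|_m\le C\ell^{s-m}$. By (4.2),

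$$\|\mu\|_{-s}\le C\big(\ell^s|\mu|+\ell^{s-m}\|\mu(a_x)\|\big).$$

Choosing $\ell^m$ proportional to $\|\mu(a_x)\|/|\mu|$ gives $I(s/m)$.

To see that this exponent is optimal, let $D$ be a nominal KKT set with $n-m$ points that contains a flat index $t$. Cutting $\bar\sigma$ off at scale $d$ around $t$ makes it vanish near $t$. The change is $O(d^{\lfloor s\rfloor+1-s})$ in $C^s$. Hence, for every $\varepsilon$ and all small $\ell$,

$$\big(\bar x,\ D\cup\{t+\ell,\dots,t+m\ell\}\big)\in\mathcal T_\varepsilon,$$

where the steps point inward if $t$ is an endpoint. The $m$th finite difference $\mu$ on $t,\dots,t+m\ell$ has $|\mu|=2^m$ and $\|\mu(\bar a)\|=O(\ell^m)$. A bump function of width $\ell$ shows that $\|\mu\|_{-s}\ge\ell^s/C$. Thus $I(\gamma)$ forces $\gamma\le s/m$, and Theorem 3.3 completes the proof. □

In higher dimensions, a single missing index already gives the worst exponent. The proof uses the interchange of two points familiar from Mairhuber's theorem [14].

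**Theorem 4.2.** *Assume SCQ, SOC and (G). Suppose that a nominal KKT set with fewer than $n$ points contains a flat interior index of a component of dimension at least two. Then $\mathcal F^*$ is $\theta$-stable if and only if $\theta\le1-1/q$.*

*Proof.* Sufficiency is Theorem 3.3(a) with $\gamma=0$.

For necessity, let $D$ and $t$ be the given set and index, and fix $\varepsilon>0$. As above, $\bar\sigma$ can be made to vanish near $t$. Replacing $t$ by any $n-|D|+1\ge2$ distinct points of a small ball around $t$ gives a set $D'$ of $n$ points with $(\bar x,D')\in\mathcal T_\varepsilon$.

Interchange two of these points continuously, without collisions. The determinant of $(\bar a(t'))_{t'\in D'}$ is replaced by its negative, so it vanishes at some stage. At that stage a nonzero measure $\mu$ on $D'$ has $\mu(\bar a)=0$. Thus $I(\gamma)$ fails for every $\gamma>0$, and Theorem 3.3(b) applies. □

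We finish with a classical linear semi-infinite program. For $b\in C^s[-1,1]$, let $P_n(b)$ be the polynomial of degree less than $n$ that lies below $b$ and has the largest integral. Its uniqueness for differentiable $b$ is due to Bojanic and DeVore [3], and strong uniqueness is studied in [12].

**Corollary 4.3.** *Let $s>1$ and $\theta:=\theta(s,\lfloor n/2\rfloor)$. There is $C=C(n,s)$ such that, for all $b,b'\in C^s[-1,1]$,*

$$\max_{[-1,1]}|P_n(b)-P_n(b')|\le C\,(\|b\|_s+\|b'\|_s)^{1-\theta}\,\|b-b'\|_s^{\theta}.$$

*No larger Hölder exponent holds on the unit ball of $C^s$. In particular, $P_n$ is Lipschitz on $C^s$ if and only if $s\ge\lfloor n/2\rfloor$.*

*Proof.* Take $f=0$ and $g(x,t)=\langle a(t),x\rangle$, where $a(t)=(1,t,\dots,t^{n-1})$. Let $\bar c=-\int_{-1}^1a$, $\bar b=0$ and $\bar x=0$. SCQ and the Hermite condition hold, and every index is active and flat. The multipliers are the positive quadrature rules with at most $n$ nodes that are exact in degree $n-1$.

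Given such a rule, consider the nonnegative polynomial whose zeros are its interior nodes, taken twice, and its end nodes, taken once. The rule assigns it the value zero, so its degree is at least $n$. This proves SOC and shows that there are at least $k:=\lceil n/2\rceil$ nodes. The Gauss rule has $k$ nodes, so $m=\lfloor n/2\rfloor$. Theorem 4.1 gives the estimate near $b=0$. Positive homogeneity of $P_n$ extends it to all of $C^s$.

Exponents greater than one are excluded by constant functions $b$. It remains to prove sharpness for $s<m$ with the objective $\bar c$ kept fixed.

Split one Gauss node into $m+1$ nodes with spacing $\ell$ and equal weights. At $\ell=0$, the derivative of the moments with respect to the $k$ positions and $k$ weights is onto, because $2k\ge n$. By the implicit function theorem, these positions and weights can be adjusted so that the rule stays exact for small $\ell$. We obtain nominal KKT sets $D$ with $n$ points and weights bounded below.

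Let $\mu$ be the normalized $m$th difference on the split nodes. Let $h$ be a bump of width $\ell$ and height $\ell^s/C$ that vanishes at all nodes except one of the split ones. Its Lagrange interpolant on $D$ has norm $O(\ell^{s-m})$.

If $P_n$ is Hölder on the unit ball with exponent $(q-1)/(q-\gamma)$, $0<\gamma\le1$, then Lemma 3.2 applies with $c=\bar c$, $\Lambda=C\ell^{s-m}$ and $\alpha=C\ell^m$. It shows that $\ell^{s-\gamma m}$ stays bounded as $\ell\to0$. Hence $\gamma\le s/m$. □

## 5 Conclusions

Under the standing assumptions and (G), Theorem 3.3 states that, for $0<\gamma\le1$,

$$\mathcal F^*\text{ is }\tfrac{q-1}{q-\gamma}\text{-stable}\iff\text{SCQ, SOC and }I(\gamma)\text{ hold}.$$

The reduction to at most $n$ constraints, established in [7] for the Lipschitz modulus under ENC, thus governs a whole scale of exponents. It allows infinitely many active indices, nonunique multipliers and indices that merge under perturbation.

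In the setting of Theorem 4.1, each unit of the Nürnberger defect costs one derivative: the solution is Lipschitz in $b\in C^s$, $s>1$, exactly when $s\ge m$. Below that threshold the best exponent is (4.1). In the setting of Theorem 4.2, no degree of smoothness raises the exponent above $1/2$.

Three cases are not covered: nonlinear data with $s<2$, perturbations with $s\le1$, and necessity without (G). In the last case, the proof still gives (2.3) for all independent pairs.
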